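# Posterior Collapse and Gauss Quadrature in Conditional MMD Flows with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional flows of the maximum mean discrepancy (MMD) with the negative distance kernel compare $N$ generated and $N$ true samples attached to the same observations. We determine which sampler this functional rewards when the posteriors have small width $\varepsilon$ and the observations have dimension $n$. Minimizers of the expected functional recover the posterior if and only if $N\varepsilon^n\to\infty$. Below this threshold they pass through a sequence of phases: the posterior median, the posterior mean, and then quadrature rules of increasing degree. For scalar Gaussian posteriors, the limit is exactly the Gauss–Hermite rule with $2j+1$ nodes when $N=\varepsilon^{-\gamma}$ and $8j-1<\gamma<\min\{8j+7,n\}$. We also prove that below the threshold the averaged flow misses the posterior from every initialization, and that the perception–distortion curve of the joint energy distance becomes a staircase.

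## 1 Introduction

Generative models are used in inverse problems because they can describe the uncertainty of a reconstruction. From samples $(p_i,q_i)$ of an unknown $X\in\mathbb R^d$ and an observation $Y\in\mathbb R^n$, one learns a map $T$ such that $T(Z,y)$ follows the posterior $P_{X|Y=y}$ for a latent variable $Z$. Informative observations give narrow posteriors, so a useful sampler has to be accurate on the scale of the posterior width.

Hagemann et al. (2024) construct such maps from particle flows of the MMD with negative distance kernel, also called the energy distance. They attach one particle to each observation $q_i$, freeze the observations, and move the particles towards the empirical joint distribution. Their error bound concerns the population distance. Among the advantages of the kernel they list its dimension-independent sample complexity, and they propose batching as a next step.

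In this paper, we ask *which sampler their particle functional prefers for a given $N$*. Each particle shares its observation with one data point and is attracted to it with weight $1/N$. This looks like a harmless correction. We show that it determines the shape of the optimal sampler until $N$ reaches $\varepsilon^{-n}$, where $\varepsilon$ is the posterior width.

**Contributions.**

- We find the sharp number of particles. The posterior is asymptotically optimal for the expected functional if and only if $N\varepsilon^n\to\infty$.
- We identify the optimal samplers below this threshold. They concentrate where a convex function touches its best polynomial minorant. For isotropic Gaussian posteriors we solve this problem explicitly and obtain Gauss–Hermite and Gauss–Radau rules. In particular, the sampler collapses to a point as long as $N=\varepsilon^{-\gamma}$ with $\gamma<\min\{7,n\}$.
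- We show that the obstruction also affects the dynamics. For $N\le c\,\varepsilon^{-n}$, the averaged flow has no stationary point near the posterior, and no trajectory approaches it.

**Related work.** The bias of the plug-in MMD and its removal are classical (Gretton et al., 2012), and Huang et al. (2022) give unbiased estimators for conditional models. It is also known that uncorrected ensemble scores reward incorrect spread (Ferro, 2014) and that reconstruction losses suppress diversity in conditional GANs (Lee et al., 2019). Thus the decomposition (3) below is standard. What is new is the description of its minimizers.

The closest analysis of joint MMD training is by Martino et al. (2026). They prove generic inconsistency for misspecified parametric models. For Gaussian kernels that concentrate in $y$, they obtain an upper error bound that deteriorates with $n$, and they conjecture that this is unavoidable. We treat a different kernel and the expected plug-in loss, so we do not settle their conjecture. In our setting we obtain a necessary and sufficient condition, with no restriction on the model, and we identify the limits when it fails. Chizat et al. (2026) and Rosenzweig et al. (2026) study convergence of unconditional flows, where particles are not paired with data.

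The perception–distortion tradeoff is due to Blau and Michaeli (2018). Freirich et al. (2021) solved it for the squared error and the Wasserstein-2 distance of the marginals, where the optimal estimators interpolate linearly. Our proofs use two further known ideas. Flat kernels detect polynomial moments (Driscoll and Fornberg, 2002), which links optimal kernel quadrature to Gauss rules (Karvonen and Särkkä, 2020). Moment problems are dual to one-sided polynomial approximation, which Hermite interpolation at quadrature nodes often solves (Isii, 1962; Bojanic and DeVore, 1966). In kernel quadrature the number of nodes is prescribed. Here all conditional laws compete, and the functional selects the number of nodes.

**Outline of the paper.** Section 2 introduces the expected functional and its flow. Section 3 states the general results, and Section 4 works out examples. Section 5 concludes. All proofs are in the appendix.

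## 2 The Discrete MMD Functional and Its Average

For probability measures on $\mathbb R^l$ with finite first moments, the MMD of $K(w,w')=-\|w-w'\|$ satisfies

$$
\mathcal D_K^2(\mu,\nu):=-\frac12\iint\|w-w'\|\,d(\mu-\nu)(w)\,d(\mu-\nu)(w')=c_l\int\frac{|\hat\mu(\zeta)-\hat\nu(\zeta)|^2}{\|\zeta\|^{l+1}}\,d\zeta, \tag{1}
$$

where hats denote Fourier transforms and $c_l>0$ (Székely and Rizzo, 2013). Hence $\mathcal D_K$ is a Hilbert norm of $\mu-\nu$, and $\mathcal D_K^2(\delta_w,\delta_{w'})=\|w-w'\|$.

Let $(X,Y)$ have a density and a finite first moment. Let $Z$ be independent of $(X,Y)$ with an atomless law. A *sampler* is a measurable map $T$ such that $\tilde X=T(Z,Y)$ is integrable. Every conditional law of an integrable $\tilde X$ given $Y$ can be realized in this way.

For $N\ge2$ independent copies $(p_i,q_i,z_i)$ of $(X,Y,Z)$, put $u_i=T(z_i,q_i)$ and

$$
\hat L_N(T):=\mathcal D_K^2\Big(\frac1N\sum_{i=1}^N\delta_{(u_i,q_i)},\frac1N\sum_{i=1}^N\delta_{(p_i,q_i)}\Big),\qquad L_N(T):=\mathbb E\,\hat L_N(T).
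$$

Up to a term independent of $u$, $\hat L_N$ is the functional $F_{(p,q)}((u,q))$ of Hagemann et al. (2024). Their particles follow $\dot u=-N\nabla_u\hat L_N$. Their Algorithm 1 fits a network to the particle displacements by least squares and restarts the particles from its output.

Suppose that each network covers one Euler step without momentum and attains the population least-squares optimum. This is the ideal outcome of training on many independent batches of size $N$. The learned velocity is then

$$
v_T(x,y):=\mathbb E\big[-N\nabla_{u_1}\hat L_N\,\big|\,u_1=x,\ q_1=y\big],
$$

and the algorithm is the Euler scheme of the *averaged flow*

$$
T_t(z,y)=T_0(z,y)+\int_0^t v_{T_s}\big(T_s(z,y),y\big)\,ds. \tag{2}
$$

We call $T$ *stationary* if $v_T(\tilde X,Y)=0$ almost surely.

**Proposition 1.** *With $\Psi_T(w):=\int\|w-w'\|\,d(P_{X,Y}-P_{\tilde X,Y})(w')$, we have*

$$
L_N(T)=\frac{N-1}{N}\,\mathcal D_K^2(P_{\tilde X,Y},P_{X,Y})+\frac1N\,\mathbb E\|\tilde X-X\|, \tag{3}
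$$

$$
-Nv_T(x,y)=(N-1)\nabla_x\Psi_T(x,y)+\nabla_x\mathbb E\big[\|x-X\|\,\big|\,Y=y\big]. \tag{4}
$$

*Every solution of (2) satisfies $\frac{d}{dt}L_N(T_t)=-\mathbb E\|v_{T_t}(T_t(Z,Y),Y)\|^2$ for almost every $t$.*

## 3 Conditional MMD Flows for Narrow Posteriors

We fix $d$ and $n$ and consider a sequence of problems indexed by $\varepsilon\to0$.

**Assumption A.** We have $X=m(Y)+\varepsilon\,\Xi$ with a fixed $m\in C^\infty(\mathbb R^n;\mathbb R^d)$, and the densities $\rho_\varepsilon$ of $(\Xi,Y)$ satisfy the following.

1. They converge locally uniformly to a continuous probability density $\rho$.
2. The moments $\mathbb E\|\Xi\|^2$ are bounded, and $\sup_{\varepsilon,\xi,y}(1+\|\xi\|)^j\rho_\varepsilon(\xi,y)<\infty$ for every $j$.
3. With $\pi(y):=\int\rho(\xi,y)\,d\xi$ and $\Omega:=\{\pi>0\}$, we have $\rho>0$ on $\mathbb R^d\times\Omega$.

This assumption holds throughout. Section 4 verifies it for inverse problems with small noise and for strongly weighted observations.

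We write $\nu^\varepsilon$ and $\nu$ for the measures with densities $\rho_\varepsilon$ and $\rho$. For a sampler, $\mu^\varepsilon$ is the law of $\big((\tilde X-m(Y))/\varepsilon,\,Y\big)$. A subscript $y$ denotes the conditional law given $y$. Thus $\nu_y$ is the limiting shape of the posterior.

Let $N=N_\varepsilon\ge2$. A sequence of samplers $T_\varepsilon$ is *near-optimal* if

$$
L_N(T_\varepsilon)\le(1+o(1))\inf_T L_N(T).
$$

For such sequences, the measures $\mu^\varepsilon$ are tight by (11) below.

### 3.1 Posterior Versus Optimal Sampler

**Theorem 2.** *The following statements are equivalent.*

*(a) $N\varepsilon^n\to\infty$.*

*(b) Every near-optimal sequence satisfies $\mu^\varepsilon\to\nu$ weakly.*

*(c) Some near-optimal sequence satisfies $\mu^\varepsilon\to\nu$ weakly.*

*(d) The exact posterior samplers are near-optimal.*

Condition (a) says that a ball of radius $\varepsilon$ around a typical observation contains many other observations of the same batch. The required batch size is therefore exponential in $n$, although the energy distance can be estimated at a dimension-independent rate.

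### 3.2 Optimal Samplers Below the Threshold

For $y\in\Omega$, consider the convex function $M_y(\xi):=\int\|\xi-\xi'\|\,d\nu_y(\xi')$ and its best polynomial approximation from below:

$$
V_k(y):=\max\Big\{\int Q\,d\nu_y:\ Q\text{ is a polynomial},\ \deg Q\le k,\ Q\le M_y\text{ on }\mathbb R^d\Big\}. \tag{5}
$$

The maximum is attained by Lemma 10. Put $V_\infty(y):=\int M_y\,d\nu_y$ and $\bar V_k:=\int V_k\,\pi\,dy$ for $k\le\infty$. For integers $a\ge1$, define

$$
\omega_a:=\begin{cases}\varepsilon^a,&a<n,\\ \varepsilon^n\log(1/\varepsilon),&a=n,\\ \varepsilon^n,&a>n.\end{cases}
$$

**Theorem 3.** *Let $\mu$ be a weak limit point of $\mu^\varepsilon$ for a near-optimal sequence. The following hold for almost every $y\in\Omega$.*

*(i) If $N\omega_1\to0$, then $\mu_y$ is the point mass at the geometric median of $\nu_y$.*

*(ii) If $N\varepsilon\to\infty$ and $N\omega_7\to0$, then $\mu_y$ is the point mass at the mean of $\nu_y$.*

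*(iii) Let $r\ge2$. If $N\varepsilon^{4r-1}\to\infty$ and $N\omega_{4r+3}\to0$, then $\mu_y$ and $\nu_y$ have the same moments up to degree $2r-1$. Moreover, $\mu_y$ is concentrated on $\{M_y=Q\}$ for every maximizer $Q$ of (5) with $k=2r$. If $M_y$ is real analytic, this set is Lebesgue-null, and it is finite for $d=1$.*

*In these three cases, $\varepsilon^{-1}N\inf L_N$ converges to $\bar V_0$, $\bar V_1$ and $\bar V_{2r}$, respectively.*

The exponents have the following origin. For $2k-1<n$, an error in the $k$-th conditional moment costs order $\varepsilon^{2k}$ in the first term of (3), while the second term has order $\varepsilon/N$. The $k$-th moment is therefore enforced when $N\gg\varepsilon^{-(2k-1)}$. However, $M_y$ grows only linearly, so rare outliers can supply the highest even moment at almost no cost.

This explains why the collapse in (ii) lasts until the fourth moment is enforced. If $N\varepsilon^3\to\infty$ in that regime, the locally averaged and truncated second moments converge to those of the posterior, see (13). A check of second moments can then succeed although almost all samples lie within $o(\varepsilon)$ of the posterior mean.

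Formula (3) is a perception–distortion Lagrangian. Our estimates also determine the constrained tradeoff, which involves no particles.

**Corollary 4.** *For an integer $k\ge0$,*

$$
\frac1\varepsilon\inf\Big\{\mathbb E\|\tilde X-X\|:\ \mathcal D_K^2(P_{\tilde X,Y},P_{X,Y})\le\varepsilon^{1+\gamma}\Big\}\longrightarrow
\begin{cases}\bar V_k,&2k-1<\gamma<\min\{2k+1,n\},\\ \bar V_\infty,&\gamma>n.\end{cases}
$$

The preference for degenerate samplers is already visible on a single batch.

**Proposition 5.** *Let $N\to\infty$, and let $T_\varepsilon$ be samplers for which $\int\|\xi\|^2d\mu^\varepsilon$ and $\varepsilon^{-1}NL_N(T_\varepsilon)$ are bounded. Then the variance of $\varepsilon^{-1}N\hat L_N(T_\varepsilon)$ tends to zero.*

This applies to the exact posterior and, if $N\omega_{2k+1}\to0$, to the samplers of Lemma 11. Since $\bar V_k<\bar V_\infty$, the latter have the smaller empirical loss with probability tending to one, once their tolerance $\delta$ is small.

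### 3.3 Averaged Flows

A gradient flow need not find a global minimizer, so it could still stop near the posterior. We exclude this using the posterior error of Hagemann et al. (2024), normalized by the posterior width:

$$
\operatorname{err}(T):=\varepsilon^{-1/2}\,\mathbb E_{y\sim P_Y}\big[\mathcal D_K(P_{\tilde X|Y=y},P_{X|Y=y})\big]=\mathbb E_{y\sim P_Y}\big[\mathcal D_K(\mu_y^\varepsilon,\nu_y^\varepsilon)\big].
$$

**Theorem 6.** *There are $c,\varepsilon_0>0$ such that for $\varepsilon\le\varepsilon_0$, $2\le N\le c\,\varepsilon^{-n}$ and every sampler $T$,*

$$
\operatorname{err}(T)\le c\quad\Longrightarrow\quad\mathbb E\|v_T(\tilde X,Y)\|^2\ge c\,N^{-2}. \tag{6}
$$

*Consequently, every solution of (2) satisfies $\liminf_{t\to\infty}\operatorname{err}(T_t)\ge c$, even if it starts at the exact posterior.*

The reason is that averaging over the observations smooths the kernel. On the scale $\varepsilon$, the first term of (4) is a polynomial in $x$ up to an error $O(N\varepsilon^n)$, for every sampler. It cannot cancel the second term on a set that resembles the support of the posterior.

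## 4 Examples

### 4.1 Inverse Problems

**Small noise.** Let $n=d$ and $Y=f(X)+\varepsilon\eta$. Here $f$ is a smooth bi-Lipschitz bijection of $\mathbb R^d$, and $\eta$ is independent standard Gaussian noise with density $\phi$. Suppose that $X$ has a finite mean and a bounded continuous density $p_X$. With $m=f^{-1}$,

$$
\rho_\varepsilon(\xi,y)=p_X(m(y)+\varepsilon\xi)\,\phi\Big(\frac{y-f(m(y)+\varepsilon\xi)}{\varepsilon}\Big)\longrightarrow p_X(m(y))\,\phi\big(f'(m(y))\xi\big).
$$

The bi-Lipschitz bound gives $\rho_\varepsilon\le Ce^{-c\|\xi\|^2}$ and $\|\Xi\|\le C\|\eta\|$, so Assumption A holds. The measures $\nu_y$ are Gaussian, and hence $M_y$ is analytic. For denoising, where $f=\mathrm{Id}$, we have $\nu_y=\mathcal N(0,I)$.

**Weighted observations.** One may try to strengthen the conditioning by multiplying the observations by a large factor $\lambda$, as Du et al. (2023) do for sliced Wasserstein flows. By homogeneity of the kernel, using $(X_0,\lambda Y)$ is equivalent to our setting with $m=0$, $\Xi=X_0$ and $\varepsilon=1/\lambda$. Assumption A holds, for instance, for every nondegenerate Gaussian pair $(X_0,Y)$, with arbitrary $d$ and $n$. By Theorem 2, a weight $\lambda\to\infty$ requires $N\gg\lambda^n$.

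### 4.2 Gaussian Posteriors

Suppose that every $\nu_y$ is an isotropic Gaussian. Problem (5) is equivariant under translations and dilations, so we describe $\mu_y$ in coordinates where $\nu_y=\mathcal N(0,I)$.

Let $\Lambda_j$ be the monic orthogonal polynomial of degree $j$ for the measure $s\,d\chi_d^2(s)$. The *Gauss–Radau rule* $\mathcal R_j$ is the probability measure on $0$ and the $j$ positive zeros of $\Lambda_j$ that has the same moments as $\chi^2_d$ up to degree $2j$ (Gautschi, 2004).

**Theorem 7.** *Let $j\ge0$ and $N\omega_{8j+7}\to0$. If $j\ge1$, assume also $N\varepsilon^{8j-1}\to\infty$. Let $\mu$ be a limit point of a near-optimal sequence. Then, for almost every $y\in\Omega$, the law of $\|\xi\|^2$ under $\mu_y$ is $\mathcal R_j$. For $d=1$, the measure $\mu_y$ is the Gauss–Hermite rule with $2j+1$ nodes.*

For $N=\varepsilon^{-\gamma+o(1)}$, Theorems 2 and 7 give the following limits.

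| Range of $\gamma$ | $d=1$ | General $d$ |
|---|---|---|
| $\gamma<\min\{7,n\}$ | $\delta_0$ | $\delta_0$ |
| $7<\gamma<\min\{15,n\}$ | $\frac16\delta_{-\sqrt3}+\frac23\delta_0+\frac16\delta_{\sqrt3}$ | mass $\frac2{d+2}$ at $0$, the rest at radius $\sqrt{d+2}$ |
| $8j-1<\gamma<\min\{8j+7,n\}$ | $2j+1$ Gauss–Hermite nodes | $0$ and $j$ concentric spheres |
| $\gamma>n$ | $\mathcal N(0,1)$ | $\mathcal N(0,I)$ |

For $d=1$, clustering occurs at all stationary points of the flow, whether or not they are optimal.

**Proposition 8.** *Let $d=1$, let the $\nu_y$ be Gaussian, and let $N\omega_k\to0$ for some $k\ge1$. Fix $R,\delta>0$ and a compact set $A\subset\Omega$. For small $\varepsilon$, every stationary sampler and almost every $y\in A$, the set $\operatorname{supp}\mu^\varepsilon_y\cap[-R,R]$ is covered by $2k-1$ intervals of radius $\delta$.*

## 5 Conclusion

We determined the samplers that the conditional MMD functional favors for narrow posteriors. Below $\varepsilon^{-n}$ particles, they approach point estimates or quadrature rules, and the averaged flow cannot converge to the posterior.

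The bias has a classical remedy. Subtracting $N^{-2}\sum_i\|u_i-p_i\|$ from the functional removes the second term of (3) and makes the posterior the unique minimizer of the expected loss for every $N\ge2$. This costs $O(Nd)$ operations and leaves the evaluation by slicing and sorting unchanged. Our results show that, for narrow posteriors, increasing the batch size is not a practical substitute for this correction.

**Limitations.** The dimensions are fixed as $\varepsilon\to0$, and the observations have a bounded density, which excludes class labels. Theorems 2, 3 and 7 concern weak limits of joint laws, which average over nearby observations. We do not identify the limits at the transitions, and we do not prove that the flow reaches a minimizer. The implementation of Hagemann et al. (2024) uses a fixed training set, many momentum steps per network and local projections. The flow (2) idealizes it, and we make no claim about their reported experiments.

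## References

- Y. Blau and T. Michaeli. The perception-distortion tradeoff. *CVPR*, 2018.
- R. Bojanic and R. DeVore. On polynomials of best one sided approximation. *Enseign. Math.* 12, 1966.
- H. Brézis. *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.
- L. Chizat, M. Colombo, R. Colombo and X. Fernández-Real. Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977, 2026.
- T. Driscoll and B. Fornberg. Interpolation in the limit of increasingly flat radial basis functions. *Comput. Math. Appl.* 43, 2002.
- C. Du, T. Li, T. Pang, S. Yan and M. Lin. Nonparametric generative modeling with conditional sliced-Wasserstein flows. *ICML*, 2023.
- C. Ferro. Fair scores for ensemble forecasts. *Q. J. R. Meteorol. Soc.* 140, 2014.
- D. Freirich, T. Michaeli and R. Meir. A theory of the distortion-perception tradeoff in Wasserstein space. *NeurIPS*, 2021.
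- W. Gautschi. *Orthogonal Polynomials: Computation and Approximation*. Oxford University Press, 2004.
- A. Gretton, K. Borgwardt, M. Rasch, B. Schölkopf and A. Smola. A kernel two-sample test. *JMLR* 13, 2012.
- P. Hagemann, J. Hertrich, F. Altekrüger, R. Beinert, J. Chemseddine and G. Steidl. Posterior sampling based on gradient flows of the MMD with negative distance kernel. *ICLR*, 2024. arXiv:2310.03054.
- Z. Huang, H. Lam and H. Zhang. Evaluating aleatoric uncertainty via conditional generative models. arXiv:2206.04287, 2022.
- K. Isii. On sharpness of Tchebycheff-type inequalities. *Ann. Inst. Statist. Math.* 14, 1962.
- T. Karvonen and S. Särkkä. Worst-case optimal approximation with increasingly flat Gaussian kernels. *Adv. Comput. Math.* 46, 2020.
- S. Lee, J. Ha and G. Kim. Harmonizing maximum likelihood with GANs for multimodal conditional generation. *ICLR*, 2019.
- M. Martino, B. Hosseini, A. Sagiv and A. Taghvaei. On the error analysis of triangular transport maps for conditional generation via MMD-based objectives. arXiv:2610.33610, 2026.
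- M. Rosenzweig, D. Slepčev and L. Wang. Wasserstein gradient flows of maximum mean discrepancy with energy kernels. arXiv:2608.01182, 2026.
- G. Székely and M. Rizzo. Energy statistics: A class of statistics based on distances. *J. Statist. Plann. Inference* 143, 2013.

## A Supplement to Section 2

**Proof of Proposition 1.** Put $\Delta_i=\delta_{(u_i,q_i)}-\delta_{(p_i,q_i)}$. In the inner product associated with (1),

$$
\hat L_N=N^{-2}\sum_{i,j}\langle\Delta_i,\Delta_j\rangle. \tag{7}
$$

The diagonal terms equal $\|u_i-p_i\|$. By independence, the others have expectation $\mathcal D_K^2(P_{\tilde X,Y},P_{X,Y})$. This proves (3).

In $N^2\nabla_{u_1}\hat L_N$, each index $j\ne1$ contributes $\nabla_x\Psi_T(u_1,q_1)$ in conditional expectation. The diagonal contributes $(u_1-p_1)/\|u_1-p_1\|$. Since $p_1$ and $u_1$ are independent given $q_1$, we obtain (4). Both gradients in (4) are continuous in $x$, because the law of $Y$ and the posteriors have no atoms.

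Finally, $\|v_T\|\le2$, so the paths in (2) are Lipschitz. Independent copies of $Y$ differ almost surely. The distances in (1) are therefore almost surely smooth functions of the $x$-variables, with bounded gradients. The chain rule and Fubini's theorem, applied to (3), give the last assertion. ∎

Our results apply to every solution of (2). If $n\ge2$ and $Y$ has a bounded density, a unique solution exists. Indeed, regard (3) as a function of $T-T_0\in L^2$. Its second term is convex and Lipschitz. Its first term has a Lipschitz gradient by Lemma 9(i), Schur's test and $\sup_y\mathbb E\|y-Y\|^{-1}<\infty$. Such Lipschitz perturbations of convex gradient flows are globally well posed (Brézis, 1973, Chapter III).

## B Supplement to Section 3

### B.1 Preliminaries

Constants $C$ do not depend on $\varepsilon$ or $N$. Define $M_y^\varepsilon$ from $\nu_y^\varepsilon$ as $M_y$ was defined from $\nu_y$, and regard $M^\varepsilon$ and $M$ as functions of $(\xi,y)$. With $D_\varepsilon:=\mathcal D_K(P_{\tilde X,Y},P_{X,Y})$, formula (3) becomes

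$$
G_\varepsilon(T):=\frac N\varepsilon L_N(T)=\frac{N-1}{\varepsilon}D_\varepsilon^2+\int M^\varepsilon d\mu^\varepsilon. \tag{8}
$$

By Assumption A, the densities $\pi_\varepsilon$ of $Y$ are uniformly bounded. They converge to $\pi$ locally uniformly and, by Scheffé's lemma, in $L^1$.

Let $(\varepsilon,y)\to(0,y_0)$ with $y_0\in\Omega$, where $\varepsilon=0$ is allowed and refers to the limit objects. By dominated convergence, the density of $\nu_y^\varepsilon$ tends to that of $\nu_{y_0}$, locally uniformly and in $L^1$ with any polynomial weight. Since $\big|\|\xi-\xi'\|-\|\xi\|\big|\le\|\xi'\|$ and the gradient of the norm is bounded,

$$
\|M_y^\varepsilon-M_{y_0}\|_\infty+\|\nabla M_y^\varepsilon-\nabla M_{y_0}\|_\infty+\mathcal D_K(\nu_y^\varepsilon,\nu_{y_0})\to0. \tag{9}
$$

It follows that

$$
\int M^\varepsilon d\nu^\varepsilon\to\bar V_\infty<\infty,\qquad\liminf\int M^\varepsilon d\mu^\varepsilon\ge\int M\,d\mu\quad\text{if }\mu^\varepsilon\to\mu\text{ weakly}. \tag{10}
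$$

For the first limit, the integrals over $y\in A$ converge for each compact $A\subset\Omega$. The remainder is at most $2\,\mathbb E[\|\Xi\|1_{Y\notin A}]\le C\,\mathbb P(Y\notin A)^{1/2}$. For the second, multiply by cutoffs in $C_c(\mathbb R^d\times\Omega)$ and let them increase to $1$.

Comparison with the exact posterior shows that $G_\varepsilon$ is bounded along near-optimal sequences. Since $\int\|\xi\|d\mu^\varepsilon\le\int M^\varepsilon d\mu^\varepsilon+\mathbb E\|\Xi\|$, these sequences satisfy

$$
D_\varepsilon^2\le C\varepsilon/N,\qquad\int\|\xi\|\,d\mu^\varepsilon\le C. \tag{11}
$$

**Lemma 9.**

*(i) For $|\alpha|\ge1$ and $y\ne0$, we have $\big|\partial_x^\alpha\|(x,y)\|\big|\le C_\alpha\|y\|^{1-|\alpha|}$.*

*(ii) For $a\ge1$ and $\varepsilon\le\frac12$, we have $\sup_y\mathbb E\min\{1,(\varepsilon/\|y-Y\|)^a\}\le C\omega_a$.*

*(iii) For $\psi\in C_c^\infty(\mathbb R^l)$ and probability measures $\mu,\nu$ with finite first moments,*

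$$
\Big|\int\psi\,d(\mu-\nu)\Big|^2\le C\,\|\psi\|_{L^2}\,\|\nabla^{l+1}\psi\|_{L^2}\,\mathcal D_K^2(\mu,\nu).
$$

*Proof.* The derivative in (i) is homogeneous of degree $1-|\alpha|\le0$ and bounded on the unit sphere. For (ii), split at $\|y-Y\|=\varepsilon$ and $\|y-Y\|=1$ to obtain the bound $C\varepsilon^n+C\varepsilon^a\int_\varepsilon^1t^{n-1-a}dt+\varepsilon^a$. For (iii), Fourier inversion, Cauchy–Schwarz and (1) bound the left side by $C\,\mathcal D_K^2(\mu,\nu)\int|\hat\psi|^2\|\zeta\|^{l+1}d\zeta$. Apply Cauchy–Schwarz once more. ∎

### B.2 The Moment Problem

Fix $y\in\Omega$, and let $\rho_y$ denote the density of $\nu_y$.

**Lemma 10.** *The maximum in (5) is attained, and*

$$
V_k(y)=V_\infty(y)+\inf\Big\{\int M_y\sigma\,d\xi:\ \sigma\in C_c(\mathbb R^d),\ \rho_y+\sigma>0,\ \int\xi^\alpha\sigma\,d\xi=0\text{ for }|\alpha|\le k\Big\}. \tag{12}
$$

*The function $V_k$ is lower semicontinuous and satisfies $0\le V_k<V_\infty$. Moreover, $V_{2r+1}=V_{2r}$ for $r\ge1$, and $V_1=V_2=V_3$. For $k=0$ and $k=1$, the maximizer touches $M_y$ only at the geometric median and at the mean of $\nu_y$, respectively.*

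*Proof.* 1. The set $\mathcal C=\{\sigma\in C_c:\rho_y+\sigma>0\}$ is convex and contains a small positive multiple of every function in $C_c$. For a vector $b=(b_\alpha)_{|\alpha|\le k}$, let $\beta(b)$ be the infimum of $\int M_y\sigma$ over all $\sigma\in\mathcal C$ with moments $b$. Then $\beta$ is convex, bounded below by $-V_\infty(y)$, and finite near $0$. A subgradient at $0$ is the coefficient vector of a polynomial $Q$ of degree at most $k$ such that

$$
\int(M_y-Q)\,\sigma\,d\xi\ge\beta(0)\qquad\text{for all }\sigma\in\mathcal C.
$$

Taking large nonnegative $\sigma$ shows $Q\le M_y$. Taking $\sigma=-\varphi\rho_y$, with cutoffs $0\le\varphi<1$ increasing to $1$, gives $\int Q\,d\nu_y\ge V_\infty(y)+\beta(0)$.

Conversely, if $Q'$ is admissible in (5) and $\sigma$ is admissible in (12), then

$$
\int Q'd\nu_y=\int Q'(\rho_y+\sigma)\,d\xi\le V_\infty(y)+\int M_y\sigma\,d\xi.
$$

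This proves (12) and shows that $Q$ is a maximizer.

2\. The polynomial $Q-\|M_{y'}-M_y\|_\infty$ is admissible at $y'$. Together with (9) and the continuity of moments, this gives lower semicontinuity. The zero polynomial is admissible, so $V_k\ge0$. Since $M_y-\|\cdot\|$ is bounded, $M_y$ is not a polynomial. Positivity of $\rho_y$ then gives $V_k<V_\infty$.

3\. As $M_y$ grows linearly, the leading homogeneous part of an admissible polynomial of degree at least two is nonpositive. Its degree is therefore even, which proves $V_{2r+1}=V_{2r}$. In particular, admissible polynomials of degree at most three are concave. By Jensen's inequality, their integrals are at most $M_y(\bar\xi)$, where $\bar\xi$ is the mean of $\nu_y$. The tangent plane of the $C^1$ function $M_y$ at $\bar\xi$ attains this value and is the only affine maximizer.

Finally, $M_y$ is strictly convex because $\rho_y>0$. This gives the statements on the contact points. ∎

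### B.3 Upper and Lower Bounds

**Lemma 11.** *Let $k\ge0$ and $\delta>0$. For small $\varepsilon$ there are samplers with bounded $\int\|\xi\|^2d\mu^\varepsilon$ such that*

$$
D_\varepsilon^2\le C_{k,\delta}\,\varepsilon\,\omega_{2k+1},\qquad\limsup\int M^\varepsilon d\mu^\varepsilon\le\bar V_k+\delta.
$$

*Proof.* 1. Choose a compact $A\subset\Omega$ with $\int_{\Omega\setminus A}V_\infty\pi\,dy<\delta/2$. For $y_0\in A$, choose $\sigma$ admissible in (12) such that

$$
V_\infty(y)+\int M_y\sigma\,d\xi<V_k(y)+\delta/2
$$

at $y=y_0$. By lower semicontinuity of $V_k$, this inequality persists near $y_0$. By locally uniform convergence of the densities, $\nu_y^\varepsilon+\sigma\,d\xi$ is a probability measure for $(\varepsilon,y)$ near $(0,y_0)$.

A finite subcover of $A$ gives a measurable choice $y\mapsto\sigma_y$ with finitely many values. Set $\sigma_y=0$ outside $A$ and $\mu_y^\varepsilon=\nu_y^\varepsilon+\sigma_y\,d\xi$. The second moments are bounded. By (9) and (10),

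$$
\int M^\varepsilon d\mu^\varepsilon\to\bar V_\infty+\int_A\pi(y)\int M_y\sigma_y\,d\xi\,dy\le\bar V_k+\delta.
$$

2\. By (1), $D_\varepsilon^2=-\frac12\iint I(y,y')\pi_\varepsilon(y)\pi_\varepsilon(y')\,dy\,dy'$, where

$$
I(y,y')=\iint\big\|\big(m(y)-m(y')+\varepsilon(\xi-\xi'),\,y-y'\big)\big\|\,\sigma_y(\xi)\sigma_{y'}(\xi')\,d\xi\,d\xi'.
$$

The product $\sigma_y\otimes\sigma_{y'}$ annihilates all polynomials of degree at most $2k+1$, since each monomial has degree at most $k$ in $\xi$ or in $\xi'$. Subtracting the value of the norm at $\xi=\xi'$ gives $|I|\le C\varepsilon$. Subtracting its Taylor polynomial of degree $2k+1$ in $\xi-\xi'$ and using Lemma 9(i) gives $|I|\le C\varepsilon^{2k+2}\|y-y'\|^{-2k-1}$. Lemma 9(ii) completes the proof. ∎

**Lemma 12.** *Let $k=1$ or let $k\ge0$ be even. Suppose that $\mu^\varepsilon\to\mu$ weakly, that $\int\|\xi\|d\mu^\varepsilon$ is bounded and, if $k\ge1$, that $D_\varepsilon=o(\varepsilon^k)$. Then*

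$$
\liminf\int M^\varepsilon d\mu^\varepsilon\ge\bar V_k.
$$

*For almost every $y\in\Omega$, the moments of $\mu_y$ and $\nu_y$ of degree less than $k$ agree. If equality holds above, then almost every $\mu_y$ is concentrated on $\{M_y=Q\}$ for each maximizer $Q$ of (5).*

*Proof.* For $k=0$, use (10) and $V_0(y)=\min M_y$. Let now $k\ge1$.

1\. Fix $\theta\in C_c^\infty(\mathbb R^d;[0,1])$ equal to $1$ near $0$, and put $\theta_\varepsilon(\xi)=\theta(\varepsilon\xi)$. For $\chi\in C_c^\infty(\mathbb R^n)$ and $|\alpha|\le k$, the function

$$
\psi(x,y)=\chi(y)\,\theta(x-m(y))\,(x-m(y))^\alpha
$$

is smooth, compactly supported and independent of $\varepsilon$. By Lemma 9(iii), $\big|\int\chi\theta_\varepsilon\xi^\alpha d(\mu^\varepsilon-\nu^\varepsilon)\big|\le C\varepsilon^{-|\alpha|}D_\varepsilon\to0$. Dominated convergence for $\nu^\varepsilon$ yields

$$
\int\chi\,\theta_\varepsilon\,\xi^\alpha\,d\mu^\varepsilon\to\int\chi\,\xi^\alpha\,d\nu. \tag{13}
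$$

2\. Let $k$ be even and $\chi\ge0$. For every nonnegative homogeneous polynomial $H$ of degree $k$, weak convergence and (13) give $\int\chi H\,d\mu\le\int\chi H\,d\nu$. For $|\alpha|<k$ and $R\ge1$, applying (13) to $\|\xi\|^k$ shows

$$
\int_{\|\xi\|>R}\chi\,\theta_\varepsilon\,\|\xi\|^{|\alpha|}\,d\mu^\varepsilon\le C/R.
$$

We may therefore pass to the weak limit in (13) and obtain $\int\chi\xi^\alpha d\mu=\int\chi\xi^\alpha d\nu$ for $|\alpha|<k$. Since $\chi$ is arbitrary and a countable dense set of polynomials $H$ suffices, almost every $y$ satisfies

$$
\int\xi^\alpha d\mu_y=\int\xi^\alpha d\nu_y\quad(|\alpha|<k),\qquad\int H\,d\mu_y\le\int H\,d\nu_y\quad\text{for all such }H.
$$

The degree-$k$ part of a maximizer $Q$ is nonpositive, so $\int Q\,d\mu_y\ge V_k(y)$. Hence

$$
\int M_y\,d\mu_y\ge V_k(y)+\int(M_y-Q)\,d\mu_y.
$$

Together with (10), this proves the assertions.

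3\. Let $k=1$, and let $Q_y$ be the tangent plane from Lemma 10. Its coefficients are continuous on $\Omega$. Since the first moments are bounded, (13) extends to $\chi\in C_c$ by uniform approximation. For $\chi\in C_c(\Omega;[0,1])$, (9) gives

$$
\int M^\varepsilon d\mu^\varepsilon\ge\int\chi\theta_\varepsilon(M_y-Q_y)\,d\mu^\varepsilon+\int\chi\theta_\varepsilon Q_y\,d\mu^\varepsilon-o(1).
$$

The lower limit of the right side is at least $\int\chi(M_y-Q_y)\,d\mu+\int\chi V_1\pi\,dy$. Let $\chi$ increase to $1$ on $\Omega$. ∎

**Lemma 13.** *Let $k$ be as in Lemma 12, and let $k'\ge k$ satisfy $V_{k'}=V_k$. Assume $N\omega_{2k'+1}\to0$ and, if $k\ge1$, $N\varepsilon^{2k-1}\to\infty$. Then $\inf G_\varepsilon\to\bar V_k$, and all conclusions of Lemma 12, including the equality case, hold for limit points of near-optimal sequences.*

*Proof.* Lemma 11 and (8) give $\limsup\inf G_\varepsilon\le\bar V_{k'}=\bar V_k$. By (11), near-optimal sequences satisfy the hypotheses of Lemma 12 along each weakly convergent subsequence. Since $G_\varepsilon\ge\int M^\varepsilon d\mu^\varepsilon$, equality holds there. ∎

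### B.4 Supplement to Subsections 3.1 and 3.2

**Proof of Theorem 2.** Assume (a). For $\chi,\varphi\in C_c^\infty$, the function $\psi(x,y)=\chi(y)\varphi((x-m(y))/\varepsilon)$ has support of volume $O(\varepsilon^d)$. Its derivatives of order $i$ are $O(\varepsilon^{-i})$. Lemma 9(iii) with $l=d+n$ gives

$$
\Big|\int\chi\varphi\,d(\mu^\varepsilon-\nu^\varepsilon)\Big|^2\le C\varepsilon^{-n-1}D_\varepsilon^2. \tag{14}
$$

By (11), this is at most $C/(N\varepsilon^n)\to0$. Together with tightness, this proves (b).

Clearly (b) implies (c). Under (c), (10) gives $\inf G_\varepsilon\to\bar V_\infty>0$, which is (d).

Finally, suppose that (a) fails, so that $N\varepsilon^n$ is bounded along a subsequence. Apply Lemma 11 with $k=n$ and $\delta=(\bar V_\infty-\bar V_n)/2>0$. Mix the resulting conditional laws, with weight $t\in(0,1)$, with the exact posterior. This multiplies $D_\varepsilon^2$ by $t^2$. As $\omega_{2n+1}=\varepsilon^n$, along the subsequence

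$$
\limsup\inf G_\varepsilon\le Ct^2+\bar V_\infty-t\delta.
$$

For small $t$ this is less than $\bar V_\infty$, so (d) fails. ∎

**Proof of Theorem 3.** Apply Lemmas 10 and 13 with $(k,k')=(0,0)$, $(1,3)$ and $(2r,2r+1)$. If $M_y$ is analytic, then $M_y-Q$ is a nonzero analytic function, so its zero set is null. Let $d=1$. If $\deg Q\ge2$, then $Q\to-\infty$ at both ends, so the zero set is compact and hence finite. If $Q$ is affine, strict convexity leaves at most one zero. ∎

**Proof of Corollary 4.** For $\gamma<\min\{2k+1,n\}$, the samplers of Lemma 11 are admissible for small $\varepsilon$, which gives the upper bound. For $\gamma>2k-1$, admissible samplers satisfy $D_\varepsilon=o(\varepsilon^k)$. Almost minimizing ones have bounded $\int\|\xi\|d\mu^\varepsilon$, so Lemma 12 gives the lower bound. For odd $k\ge3$ we use $V_k=V_{k-1}$ here. For $\gamma>n$, the exact posterior gives the upper bound, while (14) and (10) give the lower bound. ∎

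**Proof of Proposition 5.** In (7), put $W_i=\varepsilon^{-1/2}\Delta_i$ and $a_i=\|W_i\|^2=\|u_i-p_i\|/\varepsilon$. The $a_i$ are bounded in $L^2$. The product $\langle\Delta_1,\Delta_2\rangle$ is a mixed second difference of the kernel. Cauchy–Schwarz and Lemma 9(i) therefore give

$$
\langle W_1,W_2\rangle^2\le\min\big\{a_1a_2,\ C\varepsilon^2a_1^2a_2^2\|q_1-q_2\|^{-2}\big\}.
$$

The right side tends to zero in probability and is bounded in $L^2$. Thus $\kappa^2:=\mathbb E\langle W_1,W_2\rangle^2\to0$.

The diagonal part $N^{-1}\sum_i a_i$ of $\varepsilon^{-1}N\hat L_N$ has variance $O(1/N)$. In the off-diagonal part, only pairs with a common index are correlated, so its variance is at most

$$
4N\,\mathbb E\langle W_1,\mathbb EW_1\rangle^2+2\kappa^2\le4N\kappa\,\|\mathbb EW_1\|^2+2\kappa^2.
$$

Here we used that $\kappa$ is the Hilbert–Schmidt norm of $\mathbb E[W_1\otimes W_1]$. Finally, $N\|\mathbb EW_1\|^2=ND_\varepsilon^2/\varepsilon$ is bounded by (8). ∎

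### B.5 Supplement to Subsection 3.3

**Lemma 14.** *Let $k\ge1$ and $R>0$. For every sampler and every $y$ with $\pi_\varepsilon(y)>0$, there is a polynomial map $S\colon\mathbb R^d\to\mathbb R^d$ of degree less than $k$ such that*

$$
\big\|Nv_T(m(y)+\varepsilon\xi,y)+\nabla M_y^\varepsilon(\xi)-S(\xi)\big\|\le CN\omega_k\qquad\text{for }\|\xi\|\le R.
$$

*The constant does not depend on the sampler or on $y$.*

*Proof.* The field $\nabla_x\Psi_T(m(y)+\varepsilon\xi,y)$ is the integral of $\nabla_x\|(x,y)-(x',y')\|$, evaluated at $x=m(y)+\varepsilon\xi$, against a difference of two measures with second marginal $P_Y$.

For $\|y-y'\|\le\varepsilon$, replace the integrand by zero, with error at most $1$. Otherwise replace it by its Taylor polynomial of degree $k-1$ at $\xi=0$. By Lemma 9(i), the coefficients are bounded and the error is at most $C(\varepsilon/\|y-y'\|)^k$. Integrate using Lemma 9(ii), and insert the result into (4). ∎

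**Proof of Theorem 6.** 1. Fix $y_0\in\Omega$. The field $\nabla M_{y_0}$ is bounded and nonconstant, so it is not a polynomial map. Hence there is a ball on which it differs from every polynomial map of degree at most $n$. Choose $\varphi\in C_c(\mathbb R^d;[0,1])$ equal to $1$ on this ball. For a probability measure $\lambda$ and a continuous field $g$, put

$$
J(\lambda,g):=\min_{\deg S\le n}\int\varphi\,\|g-S\|^2\,d\lambda.
$$

Since $\nu_{y_0}$ has a positive density, $2a:=J(\nu_{y_0},\nabla M_{y_0})$ is positive, and the Gram matrix of this least-squares problem is invertible. Thus $J$ is continuous at this pair under weak convergence of $\lambda$ and uniform convergence of $g$. By Lemma 9(iii), convergence in $\mathcal D_K$ implies weak convergence. So there is $b>0$ such that

$$
J(\lambda,g)\ge a\quad\text{whenever}\quad\mathcal D_K(\lambda,\nu_{y_0})\le2b,\quad\|g-\nabla M_{y_0}\|_\infty\le b.
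$$

2\. Choose a ball $O$ around $y_0$ and $\varepsilon_0,\beta>0$ such that, for $\varepsilon\le\varepsilon_0$, we have $\mathbb P(Y\in O)\ge2\beta$ and the left side of (9) is at most $b$ on $O$.

Suppose that $\operatorname{err}(T)\le b\beta$. By Markov's inequality, the set of $y\in O$ with $\mathcal D_K(\mu_y^\varepsilon,\nu_y^\varepsilon)\le b$ has probability at least $\beta$. On this set $J(\mu_y^\varepsilon,\nabla M_y^\varepsilon)\ge a$. Lemma 14 with $k=n+1$ then gives

$$
N\Big(\int\varphi(\xi)\,\|v_T(m(y)+\varepsilon\xi,y)\|^2\,d\mu_y^\varepsilon(\xi)\Big)^{1/2}\ge\sqrt a-CN\varepsilon^n.
$$

This proves (6) with $c=\min\{b\beta,\ \sqrt a/(2C),\ a\beta/4\}$.

3\. Along a solution of (2), the total dissipation is at most $L_N(T_0)$ by Proposition 1. By (6), the set $\{t:\operatorname{err}(T_t)\le c\}$ has finite measure. The triangle inequality in the Hilbert norm (1) and $\|v_T\|\le2$ give

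$$
|\operatorname{err}(T_t)-\operatorname{err}(T_s)|\le(2|t-s|/\varepsilon)^{1/2}.
$$

If the lower limit were less than $c$, this set would contain infinitely many disjoint intervals of a fixed length, a contradiction. ∎

## C Supplement to Section 4

**Proof of Theorem 7.** 1. Let $\nu_y=\mathcal N(0,I)$. The identity $\|w\|=c\int_0^\infty(1-e^{-t\|w\|^2})t^{-3/2}dt$, with a constant $c>0$, gives $M_y(\xi)=h(\|\xi\|^2)$, where

$$
h(s)=c\int_0^\infty\Big(1-(1+2t)^{-d/2}e^{-st/(1+2t)}\Big)\,t^{-3/2}\,dt.
$$

All derivatives of $h$ of odd order are positive on $[0,\infty)$.

Let $H$ be the polynomial of degree at most $2j$ that interpolates $h$ at $0$, and interpolates $h$ and $h'$ at the zeros of $\Lambda_j$. By the Hermite remainder formula, for each $s\ge0$ there is $s'\ge0$ with

$$
h(s)-H(s)=\frac{h^{(2j+1)}(s')}{(2j+1)!}\,s\,\Lambda_j(s)^2.
$$

Thus $Q(\xi)=H(\|\xi\|^2)$ is admissible in (5) for $k=4j$. It touches $M_y$ exactly where $\|\xi\|^2$ is a node of $\mathcal R_j$. Exactness of the rule gives

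$$
V_{4j}\ge\int H\,d\chi_d^2=\int h\,d\mathcal R_j.
$$

2\. Let $Q'$ be admissible for $k=4j+3$. Averaging over the orthogonal group preserves admissibility and the Gaussian integral. We may therefore assume $Q'(\xi)=H_1(\|\xi\|^2)$ with $\deg H_1\le2j+1$. Write $H_1(s)=a\,s\Lambda_j(s)^2+H_0(s)$ with $\deg H_0\le2j$. Since $h(s)=O(\sqrt s)$ as $s\to\infty$, we have $a\le0$. Hence

$$
\int H_1\,d\chi_d^2\le\int H_0\,d\chi_d^2=\int H_0\,d\mathcal R_j=\int H_1\,d\mathcal R_j\le\int h\,d\mathcal R_j.
$$

Consequently $V_{4j}=V_{4j+3}$, and $Q$ is a maximizer.

3\. Apply Lemma 13 with $(k,k')=(4j,4j+3)$. Under almost every $\mu_y$, the variable $\|\xi\|^2$ is concentrated on the $j+1$ nodes of $\mathcal R_j$. This settles $j=0$. For $j\ge1$, its moments agree with those of $\chi_d^2$ up to degree $2j-1\ge j$. These moments determine the weights, so its law is $\mathcal R_j$.

For $d=1$, the symmetric measure under which $\xi^2$ has law $\mathcal R_j$ has $2j+1$ nodes and is exact up to degree $4j+1$. It is therefore the Gauss–Hermite rule. For $j\ge1$, the measure $\mu_y$ is supported on the same nodes and has the same moments up to degree $4j-1\ge2j$, so the two coincide. ∎

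**Proof of Proposition 8.** For a stationary sampler and almost every $y$, the continuous function $\xi\mapsto v_T(m(y)+\varepsilon\xi,y)$ vanishes on $\operatorname{supp}\mu_y^\varepsilon$. Suppose that the assertion fails along a subsequence. Then, for some $y_\varepsilon\in A$, this function has $2k$ zeros in $[-R,R]$ with mutual distances at least $\delta$.

By Lemma 14, there are polynomials $S_\varepsilon$ of degree less than $k$ with $(M_{y_\varepsilon}^\varepsilon)'-S_\varepsilon=o(1)$ at these points. Since $|(M_y^\varepsilon)'|\le1$, Lagrange interpolation bounds their coefficients. Pass to a subsequence along which $y_\varepsilon\to y_0$, $S_\varepsilon\to S$ and the points converge.

By (9), $M_{y_0}'-S$ has $2k$ distinct zeros. By Rolle's theorem, its $k$-th derivative has at least $k$ zeros. But this derivative is $2\rho_{y_0}^{(k-1)}$, a Gaussian times a polynomial of degree $k-1$. This is a contradiction. ∎
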